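# Iterative Tikhonov Regularization with Separated Steplengths for Lipschitz P₀ Nash Games

Claude

*Autonomous unpublished manuscript*

*Abstract*—The iterative Tikhonov scheme computes equilibria of monotone Nash games with one projection per player per iteration. Classical Tikhonov regularization, which solves every regularized game exactly, is valid on the much larger class of P₀ games. We show that the iterative scheme reaches this class too, provided that the players' steplengths decay at different rates. For every P₀ game with a Lipschitz mapping and a nonempty bounded equilibrium set, the iterates approach that set whenever the steplength exponents are distinct numbers in $(0,1)$ and the regularization vanishes slowly and regularly enough. The players may draw their exponents independently, knowing nothing about the game. In contrast, comparable steplengths fail on a three-player affine P₀ game. We also determine, up to a constant factor, the best rate exponent that the scheme can guarantee on this class with power-law parameters. For $N$ players, the natural residual is $O(k^{-\rho})$ under a suitable schedule if $\rho<1/(4N(N+1))$, and no power-law schedule guarantees $\rho>4/N^2$.

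## I. INTRODUCTION

In a convex Nash game with $N$ players, player $i$ chooses $x_i$ from a nonempty closed convex set $K_i\subseteq\mathbb R^{n_i}$ to minimize a differentiable cost $f_i(x_i;x_{-i})$ that is convex in $x_i$. Put $K=\prod_iK_i$, $F_i=\nabla_{x_i}f_i$ and $F=(F_1,\dots,F_N)$. The equilibrium set $S$ is the solution set of $\mathrm{VI}(K,F)$: it consists of those $x\in K$ for which
$$F_i(x)^T(u_i-x_i)\ge0\qquad\text{for all }u_i\in K_i\text{ and all }i.$$
We call the game a *P₀ game* if $F$ is a P₀ function on the product $K$ [5, Sec. 3.5]. This means that for all distinct $x,y\in K$ there is a player $i$ with
$$x_i\ne y_i\quad\text{and}\quad (F_i(x)-F_i(y))^T(x_i-y_i)\ge0.\tag{1}$$

Monotonicity requires the sum of these inner products to be nonnegative. Condition (1) concerns a single player, who may change with the pair $(x,y)$. It holds for:

- games that become monotone after an unknown positive rescaling of the costs;
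- uniformly P games, including the diagonally dominant games of [19];
- all convex games whose influence graph is acyclic;
- Jordan's three-player matching pennies [7];
- differentiable games on intervals whose Jacobians have nonnegative principal minors [14], such as smooth Cournot games with convex costs, decreasing price, and marginal revenues that decrease in the rivals' output.

The theory of exact Tikhonov regularization extends to P₀ problems [4], [18], [5, Sec. 12.2], but it presupposes a solver for the regularized problems. For monotone games, Kannan and Shanbhag [8] showed that one projection step can replace that solver; see also [21]. Later work lets the players use their own steplengths, provided that these agree asymptotically [9], [10]. Recent analyses give the residual rate $O(k^{-1/2})$ for monotone problems [2], [3], [20].

These arguments rely on the strong monotonicity of the regularized mapping. A regularized P₀ mapping need not have that property, and its unique equilibrium can repel gradient play. Standard distributed methods for nonmonotone P games impose a contraction condition that is stronger than the uniform P property [16], [19].

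We ask whether the inner solver can be removed throughout the P₀ class. For Lipschitz P₀ games with a nonempty bounded equilibrium set, we prove the following.

1. The scheme of [8] tracks the exact Tikhonov trajectory, and hence approaches $S$, if the steplength exponents are sufficiently separated relative to the regularization exponent (Theorem 1). With logarithmic regularization, any distinct exponents in $(0,1)$ suffice. On compact strategy sets, this choice also tolerates noise of bounded variance and bounded delays (Proposition 2).
2. Separation cannot be dispensed with. If three players use comparable, bounded, nonsummable steplengths and vanishing regularization, the scheme diverges on an affine P₀ game (Proposition 3).
3. The best residual exponent that the scheme guarantees with power-law parameters lies between $1/(4N(N+1))$ and $4/N^2$ (Corollary 1 and Theorem 2).

To our knowledge, Theorem 1 is the first convergence result for a distributed gradient scheme on this whole class.

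The use of unequal speeds has a long history. Fisher and Fuller [6] stabilized a matrix with positive leading principal minors by a diagonal scaling chosen for that matrix, and McFadden [13] developed the idea for Hicksian markets. Building on Borkar [1], Leslie and Collins [11] gave each player its own learning rate. They assumed that the faster players have a globally attracting rest point and verified this in examples, among them Jordan's game. We take the ordering of players from these works. The additional difficulty here is that one schedule must serve all games while the regularization, and with it all stability, tends to zero. We address this with a polynomial sensitivity bound and a Lyapunov function that accounts for the constraints.

Section II studies the regularized games. Section III contains the convergence results, and Section IV the counterexamples and the limit on the rate.

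## II. PRELIMINARIES

Given $z^1\in K$ and positive parameters $\gamma_{i,k},\epsilon_{i,k}$, the iterative Tikhonov regularization (ITR) scheme is
$$z_i^{k+1}=\Pi_{K_i}\big(z_i^k-\gamma_{i,k}(F_i(z^k)+\epsilon_{i,k}z_i^k)\big),\qquad i=1,\dots,N.\tag{2}$$
The players move simultaneously. Each stores only its current action and observes only its own gradient. We measure progress by the natural residual
$$r(z)=\|z-\Pi_K(z-F(z))\|.$$

*Assumption 1:* (A1) The mapping $F$ satisfies (1) and is Lipschitz continuous on $K$ with constant $L\ge1$. The set $S$ is nonempty and bounded.

Lemmas 1, 2 and 5 and Proposition 1 do not use the condition on $S$. Besides the Euclidean norm we use $|x|=\sum_i\|x_i\|$, so that $\|F_i(x)-F_i(y)\|\le L|x-y|$. For $E=(\epsilon_1,\dots,\epsilon_N)$ and a number $\mu$ with $0<\mu\le\epsilon_i\le1$ for all $i$, write
$$G_i(x)=F_i(x)+\epsilon_ix_i,\qquad \kappa=1+L/\mu .$$
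The first lemma takes the place of strong monotonicity.

*Lemma 1:* Let $u,v\in K$, $\xi\ge0$ and $I\subseteq\{1,\dots,N\}$. Suppose that
$$(G_i(u)-G_i(v))^T(u_i-v_i)\le\xi\|u_i-v_i\|\qquad\text{for all }i\in I.$$
Then
$$|u-v|\le\kappa^{|I|}\Big(\xi+\sum_{i\notin I}\|u_i-v_i\|\Big).$$

*Proof:* For $A\subseteq I$, let $s(A)=\sum_{i\notin A}\|u_i-v_i\|$. We claim that every nonempty $A\subseteq I$ contains an index $i$ with
$$\mu\|u_i-v_i\|\le\xi+Ls(A).$$
Let $w\in K$ agree with $u$ on $A$ and with $v$ elsewhere. If $w=v$, any $i\in A$ will do. Otherwise (1) gives $i\in A$ with $u_i\ne v_i$ and $(F_i(w)-F_i(v))^T(u_i-v_i)\ge0$. Since $\|F_i(u)-F_i(w)\|\le Ls(A)$, the hypothesis yields
$$\xi\|u_i-v_i\|\ge\mu\|u_i-v_i\|^2-Ls(A)\|u_i-v_i\|,$$
which proves the claim.

As $L\ge1$, it follows that $\xi+s(A\setminus\{i\})\le\kappa(\xi+s(A))$. Start from $A=I$ and remove one index at a time. ■

We say that player $i$ is *settled* at $p\in K$ if $G_i(p)^T(u_i-p_i)\ge0$ for all $u_i\in K_i$. If player $i$ is settled at both $u$ and $v$, then
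$$(G_i(u)-G_i(v))^T(u_i-v_i)\le0.\tag{3}$$

*Lemma 2:* For $x\in K$ and $0\le j\le N$, there is exactly one point $p^j=p^j(x,E)\in K$ at which players $1,\dots,j$ are settled and which satisfies $p^j_i=x_i$ for $i>j$.

*Proof:* Uniqueness follows from (3) and Lemma 1 with $\xi=0$. For existence, fix the blocks $i>j$ and intersect each remaining $K_i$ with the ball of radius $R>\kappa^N\|G(x)\|$ about $x_i$. The resulting variational inequality has a solution $u$, because its feasible set is compact and convex [5, Cor. 2.2.5].

For $i\le j$ we have $G_i(u)^T(u_i-x_i)\le0$. Lemma 1 therefore applies to $u$ and $x$ with $\xi=\|G(x)\|$, and gives $|u-x|<R$. The added constraints are inactive, so by convexity they can be dropped. ■

Thus $p^0=x$, while $y(E):=p^N$ is the unique equilibrium of the regularized game. For equal $\epsilon_i$, the next lemma is classical [5, Sec. 12.2]. We prove it because our parameters need not be comparable.

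*Lemma 3:* Under (A1), $\operatorname{dist}(y(E),S)\to0$ as $\max_i\epsilon_i\to0$.

*Proof:* Choose $R$ with $\max_i\|x_i\|<R$ on $S$, and let $K^R=\{x\in K:\max_i\|x_i\|\le R\}$. The solution set $S^R$ of $\mathrm{VI}(K^R,F)$ is the disjoint union of two compact sets: $S$, and the set $S'$ of solutions with $\max_i\|x_i\|=R$. We first show that $S'$ is empty.

For $u\in K^R$ and $\epsilon\in(0,1]$, let $T_\epsilon(u)$ be the unique solution on $K^R$ for the mapping $x\mapsto F(x)+\epsilon(x-u)$. By Lemma 1, $T_\epsilon$ is continuous, so $T_\epsilon(K^R)$ is connected. This image contains $S^R$, since $T_\epsilon$ fixes every point of $S^R$. By compactness, it lies in any given neighborhood of $S^R$ once $\epsilon$ is small. If $S'$ were nonempty, disjoint open neighborhoods of $S$ and $S'$ would disconnect it. Hence $S^R=S$.

By compactness again, the solution of $\mathrm{VI}(K^R,G)$ approaches $S$ as $\max_i\epsilon_i\to0$. Its added constraints are eventually inactive, and it then equals $y(E)$. ■

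Condition (1) is the natural limit of this theory. Suppose that it fails for a pair $x,y$. Restrict each player to the segment $[x_i,y_i]$ and subtract the constant $(F(x)+F(y))/2$ from $F$. Then both $x$ and $y$ solve the regularized problem for all small $E$. Thus P₀ is exactly the condition under which regularized equilibria are unique for all closed convex restrictions of the strategy sets and all linear perturbations of the costs.

## III. ITERATIVE TIKHONOV SCHEMES WITH SEPARATED STEPLENGTHS

We will use a standard recursion; compare [17, Ch. 2].

*Lemma 4:* Let $u_k\ge0$ satisfy $u_{k+1}\le(1-t_k)u_k+Bt_kk^{-\rho}$ for large $k$, where $B,\rho>0$, $t_k\in[0,1]$ and $kt_k\to\infty$. Then $u_k=O(k^{-\rho})$.

*Proof:* If $A\ge2B$, $t_k\ge2\rho/k$ and $u_k\le Ak^{-\rho}$, then
$$u_{k+1}\le Ak^{-\rho}(1-\rho/k)\le A(k+1)^{-\rho}.$$
Induction from a large index proves the claim. ■

Number the players from fastest to slowest. We compare player $j$ with the action it would take if it and all faster players were settled. For $x\in K$ and $p^j=p^j(x,E)$, define
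$$q_j=p^j_j,\qquad g_j=G_j(p^j),\qquad h_j=G_j(x)-g_j,$$
$$e_j=\|x_j-q_j\|,\qquad s_j=\sum_{l\le j}e_l^2,\qquad s_0=0.$$
Since player $j$ is settled at $p^j$,
$$g_j^T(u-q_j)\ge0\qquad\text{for all }u\in K_j.\tag{4}$$
Put $m=\mu^N$. The letter $C$ denotes constants that depend only on $N$ and $L$. In particular, $\kappa^N\le C/m$ and $\kappa^{N-1}\le C\mu/m$.

*Lemma 5:* The following hold for $1\le j\le N$.

(a) $|p^l-p^j|\le C(\mu/m)\sqrt{s_j}$ for $0\le l\le j$.

(b) $\|h_j\|^2\le C\mu^2m^{-2}s_j$ and $2h_j^T(x_j-q_j)\ge\mu e_j^2-C\mu m^{-2}s_{j-1}$.

(c) Let primes denote the quantities associated with $x'\in K$ and $E'\in[\mu,1]^N$, and let $\eta=\max_i|\epsilon_i'-\epsilon_i|$. Then $\|q_j'-q_j\|$ and $\|g_j'-g_j\|$ are at most
$$b_j:=\frac Cm\Big(\mu\sum_{i>j}\|x_i'-x_i\|+\eta|p^j|\Big).$$

*Proof:* (a) Players $1,\dots,j-1$ are settled at both $p^{j-1}$ and $p^j$. These points agree in the blocks $i>j$ and are at distance $e_j$ in block $j$. Lemma 1 gives $|p^{j-1}-p^j|\le\kappa^{j-1}e_j$. Summing these bounds proves (a).

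(b) The first bound follows from (a) and $\|h_j\|\le(L+1)|x-p^j|$. For the second, we claim that
$$(G_j(p^{j-1})-G_j(p^j))^T(x_j-q_j)\ge\mu e_j^2.\tag{5}$$
We may assume $e_j>0$. By (1), some player $i$ satisfies
$$(G_i(p^{j-1})-G_i(p^j))^T(p_i^{j-1}-p_i^j)\ge\mu\|p_i^{j-1}-p_i^j\|^2>0.$$
Inequality (3) excludes $i<j$, and the two points agree for $i>j$. Hence $i=j$, which is (5). Since $p_j^{j-1}=x_j$, we obtain
$$h_j^T(x_j-q_j)\ge\mu e_j^2-L|x-p^{j-1}|e_j\ge\mu e_j^2-C(\mu/m)\sqrt{s_{j-1}}\,e_j .$$
Young's inequality completes the proof of (b).

(c) Write $p=p^j(x,E)$ and $p'=p^j(x',E')$. For $i\le j$, adding the two equilibrium conditions gives $(G_i'(p')-G_i(p))^T(p_i'-p_i)\le0$. Therefore
$$(G_i'(p')-G_i'(p))^T(p_i'-p_i)\le\eta|p|\,\|p_i'-p_i\|.$$
By Lemma 1,
$$|p'-p|\le\kappa^j\Big(\eta|p|+\sum_{i>j}\|x_i'-x_i\|\Big).$$
The sum is empty unless $j\le N-1$, in which case $\kappa^j\le C\mu/m$. Finally, $\|g_j'-g_j\|\le(L+1)|p'-p|+\eta|p|$. ■

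The errors $e_j$ alone do not control the players' speeds. Near the boundary of $K_j$, a player may move by an amount of order $\gamma_j\|g_j\|$ even though $e_j$ is small. We therefore add the gaps $\phi_j=g_j^T(x_j-q_j)$, which are nonnegative by (4), and set
$$V_\mu(x,E)=\sum_{j=1}^N\big(e_j^2+m^2\phi_j\big).$$
This function is nondecreasing in $\mu$, and Lemma 5(a) gives
$$|x-y(E)|\le C\mu^{1-N}\sqrt{V_\mu(x,E)}.\tag{6}$$

*Proposition 1:* There is $\delta\in(0,1/2]$, depending only on $N$ and $L$, with the following property. Let $x\in K$, $E,E'\in[\mu,1]^N$ and $\eta=\max_i|\epsilon_i'-\epsilon_i|$. Suppose that the positive numbers $\mu,\gamma_1,\dots,\gamma_N$ satisfy
$$\mu\le\delta,\qquad \max\Big\{\gamma_1,\frac{\gamma_2}{\gamma_1},\dots,\frac{\gamma_N}{\gamma_{N-1}},\frac{\eta}{\gamma_N}\Big\}\le\delta m^4.\tag{7}$$
Then the point $x'$ with blocks $x_j'=\Pi_{K_j}(x_j-\gamma_jG_j(x))$ satisfies
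$$V_\mu(x',E')\le\Big(1-\frac{\gamma_N\mu}{20}\Big)V_\mu(x,E)+\frac{C\eta^2|y(E)|^2}{\gamma_N\mu m^2}.$$

*Proof:* Write $V=V_\mu(x,E)$ and $V'=V_\mu(x',E')$. Define
$$d_j=\|x_j'-x_j\|,\qquad\hat e_j=\|x_j'-q_j\|,\qquad\hat\phi_j=g_j^T(x_j'-q_j)\ge0,$$
and let $\hat V=\sum_j(\hat e_j^2+m^2\hat\phi_j)$.

*Step 1: the players move while the targets $q_j$ stay fixed.* The projection satisfies
$$(x_j'-x_j+\gamma_j(g_j+h_j))^T(u-x_j')\ge0\qquad\text{for all }u\in K_j.$$
Taking $u=q_j$ gives
$$\begin{aligned}\hat e_j^2+2\gamma_j\hat\phi_j&\le e_j^2-d_j^2-2\gamma_jh_j^T(x_j'-q_j)\\&\le e_j^2-2\gamma_jh_j^T(x_j-q_j)+\gamma_j^2\|h_j\|^2.\end{aligned}\tag{8}$$
Taking $u=x_j$ gives
$$\hat\phi_j-\phi_j\le-\frac{d_j^2}{\gamma_j}+\|h_j\|d_j\le-\frac{d_j^2}{2\gamma_j}+\frac{\gamma_j}2\|h_j\|^2.\tag{9}$$
Add $m^2$ times (9) to (8), use $\gamma_j\le m^2$ and Lemma 5(b), and sum over $j$. With $D=\sum_j\gamma_j\mu e_j^2$, the result is
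$$\hat V+\sum_j\Big(2\gamma_j\hat\phi_j+\frac{m^2d_j^2}{2\gamma_j}\Big)\le V-D+C\sum_j\gamma_j\mu\Big(\frac{s_{j-1}}{m^2}+\mu s_j\Big).$$
By (7), $\gamma_j\le\delta m^4\gamma_l$ for $l<j$, and $\mu\le\delta$. The last term is thus at most $C\delta D$, which is at most $D/2$ for small $\delta$.

Next, $\hat e_j^2\le2e_j^2+2d_j^2$ and $2\gamma_j^2\mu\le m^2$ imply
$$\tfrac14\gamma_j\mu\hat e_j^2\le\tfrac12\gamma_j\mu e_j^2+\frac{m^2d_j^2}{4\gamma_j}.$$
Consequently,
$$\hat V+H\le V,\qquad\text{where }H:=\frac14\sum_j\Big(\gamma_j\mu(\hat e_j^2+m^2\hat\phi_j)+\frac{m^2d_j^2}{\gamma_j}\Big).\tag{10}$$

*Step 2: the targets move.* By Lemma 5(c), $e_j'\le\hat e_j+b_j$. By (4) with $u=q_j'$,
$$\phi_j'=\hat\phi_j+(g_j'-g_j)^T(x_j'-q_j')-g_j^T(q_j'-q_j)\le\hat\phi_j+b_j(\hat e_j+b_j).$$
Young's inequality now gives
$$V'\le\hat V+\sum_j(3\hat e_jb_j+2b_j^2)\le\hat V+\frac H4+C\sum_j\frac{b_j^2}{\gamma_j\mu}.$$
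Lemma 5(a) yields $|p^j|^2\le2|y(E)|^2+C\mu^2m^{-2}V$. Hence
$$\sum_j\frac{b_j^2}{\gamma_j\mu}\le C\sum_{j<i}\frac{\mu d_i^2}{m^2\gamma_j}+\frac{C\eta^2\mu V}{m^4\gamma_N}+\frac{C\eta^2|y(E)|^2}{\gamma_N\mu m^2}.$$
By (7), the first term is at most $C\delta H$ and the second is at most $C\delta\gamma_N\mu V$. For small $\delta$ we obtain
$$V'\le\hat V+\frac H2+C\delta\gamma_N\mu V+\frac{C\eta^2|y(E)|^2}{\gamma_N\mu m^2}.\tag{11}$$

Finally, $H\ge\gamma_N\mu\hat V/4$ and $\gamma_N\mu\le1$, so $H\ge\gamma_N\mu(\hat V+H)/8$. Together with (10), this shows that
$$\hat V+\frac H2\le\Big(1-\frac{\gamma_N\mu}{16}\Big)(\hat V+H)\le\Big(1-\frac{\gamma_N\mu}{16}\Big)V.$$
Substitute this into (11) and decrease $\delta$ if necessary. ■

### A. General P₀ Nash games

*Assumption 2:* (A2) There are $\beta_1,\dots,\beta_N\in(0,1)$ and $\alpha\ge0$ such that, for every $i$,
$$\gamma_{i,k}=k^{-\beta_i+o(1)},\qquad\epsilon_{i,k}\to0,\qquad\epsilon_{i,k}\ge k^{-\alpha+o(1)},\qquad|\epsilon_{i,k+1}-\epsilon_{i,k}|\le k^{-1+o(1)}.$$
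The least distance $\sigma$ between two entries of the list $0,\beta_1,\dots,\beta_N,1$ satisfies $\sigma>4N\alpha$.

When $\alpha=0$, the last condition only asks that the $\beta_i$ be distinct.

*Theorem 1:* Let (A1) and (A2) hold. Put $E_k=(\epsilon_{1,k},\dots,\epsilon_{N,k})$ and, for large $k$, $y^k=y(E_k)$. From every $z^1\in K$, the ITR scheme (2) satisfies
$$\|z^k-y^k\|=O(k^{-\sigma/2}),\qquad\operatorname{dist}(z^k,S)\to0,\qquad r(z^k)=O\big(\max_i\epsilon_{i,k}\big).$$
The implied constants may depend on the game, the parameters and $z^1$.

*Proof:* Relabel the players so that $\beta_1<\dots<\beta_N$. Choose $a$ with $\alpha<a<\sigma/(4N)$, and set
$$\mu_k=k^{-a},\qquad \sigma'=\sigma/2+2Na.$$
Then $4Na<\sigma'<\sigma$. For large $k$, both $E_k$ and $E_{k+1}$ lie in $[\mu_k,1]^N$, and the maximum in (7) is at most $k^{-\sigma'}\le\delta\mu_k^{4N}$. Thus Proposition 1 applies. By Lemma 3, the sequence $y^k$ is bounded.

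Let $V_k=V_{\mu_k}(z^k,E_k)$ and $t_k=\gamma_{N,k}\mu_k/20$. Since $\mu_{k+1}\le\mu_k$, there is a constant $B$ such that, for large $k$,
$$V_{k+1}\le(1-t_k)V_k+Bt_kk^{-2\sigma'+2(N+1)a}.$$
Moreover, $kt_k\to\infty$ because $1-\beta_N\ge\sigma>a$. Lemma 4 and (6) give
$$|z^k-y^k|=O\big(k^{(N-1)a-\sigma'+(N+1)a}\big)=O(k^{-\sigma/2}).$$
The second assertion follows from Lemma 3.

For the third, $r$ is $(2+L)$-Lipschitz, and nonexpansiveness of the projection gives $r(y^k)\le\|y^k\|\max_i\epsilon_{i,k}$. It remains to note that $k^{-\sigma/2}\le\mu_k\le\max_i\epsilon_{i,k}$ for large $k$. ■

The iterates converge to a point exactly when the Tikhonov trajectory does. This is the case if the equilibrium is unique. It is also the case if $F$ is monotone and the players share $\epsilon_k$; the limit is then the least-norm equilibrium [5, Sec. 12.2].

Two choices of parameters are of particular interest.

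*Corollary 1:* (a) Let each player draw $\beta_i$ independently and uniformly from $(0,1)$, choose any $c_i,c_i'>0$, and use
$$\gamma_{i,k}=c_ik^{-\beta_i},\qquad\epsilon_{i,k}=c_i'/\log(k+1).$$
With probability one, the resulting schedule gives $\operatorname{dist}(z^k,S)\to0$ for all games satisfying (A1) and all initial points.

(b) Let $0<\rho<1/(4N(N+1))$, $\gamma_{i,k}=k^{-i/(N+1)}$ and $\epsilon_{i,k}=k^{-\rho}$. Then $r(z^k)=O(k^{-\rho})$ for all games satisfying (A1) and all initial points.

*Proof:* In (a), the exponents are almost surely distinct, so (A2) holds with $\alpha=0$. In (b), it holds with $\alpha=\rho$ and $\sigma=1/(N+1)$. ■

The rule in (a) requires no knowledge of $L$, of $N$, or of the other players' parameters.

### B. Uniformly P games

Proposition 1 also covers constant steplengths.

*Corollary 2:* Suppose that $F$ is $L$-Lipschitz and that, for some $c>0$,
$$\max_i\,(F_i(x)-F_i(y))^T(x_i-y_i)\ge c\|x-y\|^2\qquad\text{for all }x,y\in K.$$
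There is $\theta_0>0$, depending only on $N,L,c$, such that for $0<\theta\le\theta_0$ the iteration
$$z_i^{k+1}=\Pi_{K_i}(z_i^k-\theta^iF_i(z^k))$$
converges linearly to the unique equilibrium.

*Proof:* Take $\delta$ from Proposition 1 for the Lipschitz constant $L+1$, and let $\mu=\min\{c,\delta\}$. The mapping $F-\mu I$ satisfies (1). Apply Proposition 1 to it with $E=E'=(\mu,\dots,\mu)$ and $\theta_0=\delta\mu^{4N}$. Then $G=F$ and $\eta=0$, so $V_\mu$ decreases geometrically. Conclude by (6). ■

### C. Noisy and delayed gradients

*Proposition 2:* Let (A1) hold with $K$ compact, and let (A2) hold with $\alpha=0$. In (2), replace $F(z^k)$ by $F(z^k)+w^k$. Suppose that $z^k$ is adapted to a filtration $\mathcal F_k$ and that, for some $\tau>0$,
$$\sup_k\mathbb E\|w^k\|^2<\infty,\qquad\mathbb E\big\|\mathbb E[w^k\mid\mathcal F_k]\big\|=O(k^{-\tau}).$$
Then $\mathbb E[\operatorname{dist}(z^k,S)^2]\to0$.

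*Proof:* We may assume that $\tau<\sigma$ and $\beta_1<\dots<\beta_N$. Use the preceding notation with $x=z^k$ and $x'=z^{k+1}$, and let $\mu$ be the least entry of $E_k$ and $E_{k+1}$. Then $\mu=k^{o(1)}$ and $m=k^{o(1)}$.

Since $q_j=\Pi_{K_j}(q_j-\gamma_jg_j)$, we have $\hat e_j\le\|x_j-q_j-\gamma_j(h_j+w_j^k)\|$. Lemma 5(b) and compactness give
$$\mathbb E\hat e_j^2\le(1-\gamma_j\mu)\mathbb Ee_j^2+\gamma_jk^{o(1)}\big(\mathbb Es_{j-1}+k^{-\tau}\big).$$
Also $\mathbb Ed_i^2=O(\gamma_i^2)$, so $\mathbb Eb_j^2\le\gamma_j^2k^{-2\sigma+o(1)}$. By Lemma 5(c),
$$(e_j')^2\le\Big(1+\frac{\gamma_j\mu}2\Big)\hat e_j^2+\Big(1+\frac2{\gamma_j\mu}\Big)b_j^2.$$
Therefore
$$\mathbb E(e_j')^2\le\Big(1-\frac{\gamma_j\mu}2\Big)\mathbb Ee_j^2+\gamma_j\mu\,k^{o(1)}\big(\mathbb Es_{j-1}+k^{-\tau}\big).$$
Lemma 4 and induction on $j$ give $\mathbb Ee_j^2\le k^{-\tau+o(1)}$. The claim follows from Lemmas 5(a) and 3. ■

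The hypotheses allow conditionally unbiased noise of bounded variance, together with gradients evaluated at profiles whose blocks are a bounded number of iterations old. Indeed, the expected error caused by such delays is at most $k^{-\sigma+o(1)}$.

## IV. LIMITS ON THE CHOICE OF PARAMETERS

In this section the steplengths are positive and bounded, and the regularization parameters are positive and tend to zero.

For $3\le n\le N$ and $t\in(0,1]$, define the *cyclic game* $\mathcal C_{n,t}$ by $K_i=\mathbb R$ and
$$f_1=tx_1x_n,\qquad f_i=-tx_ix_{i-1}\quad(2\le i\le n),\qquad f_i=x_i^2/2\quad(i>n).$$
For $n=N=3$, these are the costs of Jordan's game, up to scaling. The mapping $F$ is linear and invertible, so $S=\{0\}$.

To verify (1), let $v\ne0$. If $v_i\neq0$ for some $i>n$, that player satisfies (1). If the cycle contains both zero and nonzero entries of $v$, take a nonzero entry whose predecessor is zero. Otherwise $\prod_{i\le n}v_iF_i(v)$ has sign $(-1)^{n-1}$, so its factors cannot all be negative. Hence $\mathcal C_{n,t}$ satisfies (A1).

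On the first $n$ coordinates, (2) reads $z^{k+1}=A_kz^k$. In terms of the unit vectors $\mathbf u_1,\dots,\mathbf u_n$,
$$A_k\mathbf u_i=(1-\gamma_{i,k}\epsilon_{i,k})\mathbf u_i+t\gamma_{i+1,k}\mathbf u_{i+1},\tag{12}$$
where $\mathbf u_{n+1}=-\mathbf u_1$ and $\gamma_{n+1,k}=\gamma_{1,k}$. Each $\det A_k$ is a nonzero polynomial in $t$. For a given schedule, we fix $t$ outside a countable set so that all $A_k$ are invertible.

We prove instability by showing that the $A_k$ expand areas. Recall that the second compound $A^{(2)}$ acts by $u\wedge v\mapsto Au\wedge Av$. It is multiplicative and satisfies $\|A^{(2)}\|\le\|A\|^2$. We index its basis $\mathbf u_i\wedge\mathbf u_j$, $i<j$, by the pairs $\{i,j\}$. The positivity in the next lemma is a discrete-time form of a known property of cyclic negative feedback systems [12], [22].

*Lemma 6:* Consider the cycle of pairs
$$P_s=\{s,n-1\}\quad(1\le s\le n-2),\qquad P_{n-1}=\{n-2,n\},\qquad P_n=P_0=\{n-1,n\}.$$
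Let $\pi$ be the permutation of $\{1,\dots,n\}$ that exchanges $n-1$ and $n$.

(a) For large $k$, the matrix $A_k^{(2)}$ is entrywise nonnegative. Its diagonal entry at $\{i,j\}$ is at least $1-\gamma_{i,k}\epsilon_{i,k}-\gamma_{j,k}\epsilon_{j,k}$. Its entry in row $P_s$ and column $P_{s-1}$ is at least $t\gamma_{\pi(s),k}/2$.

(b) If the products $A_k^{(2)}\cdots A_{k_0}^{(2)}$ are unbounded for some $k_0$, then the ITR iterates are unbounded for almost every $z^1$.

*Proof:* (a) Take $k$ so large that $\gamma_{i,k}\epsilon_{i,k}\le1/2$ for all $i$, and expand $A_k\mathbf u_i\wedge A_k\mathbf u_j$ using (12). All four coefficients are nonnegative. Each of the four wedge products is zero or a basis vector, because $\mathbf u_l\wedge\mathbf u_{n+1}=\mathbf u_1\wedge\mathbf u_l$.

The term in which neither index moves gives the diagonal bound. The pair $P_s$ arises from $P_{s-1}$ by advancing one index cyclically to $\pi(s)$ and keeping the other. This gives the last bound.

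(b) The products $A_k\cdots A_{k_0}$ are unbounded, and by invertibility so are $A_k\cdots A_1$. The initial points with bounded orbits therefore form a proper subspace. ■

### A. Comparable steplengths

*Proposition 3:* Suppose that three players have nonsummable steplengths whose mutual ratios are bounded. Then there is an affine game satisfying (A1), with a unique equilibrium, on which the ITR iterates are unbounded for almost every $z^1$.

*Proof:* Label these players $1,2,3$ and use $\mathcal C_{3,t}$. Put $\underline\gamma_k=\min_{i\le3}\gamma_{i,k}$. All three pairs lie on the cycle of Lemma 6, and $\gamma_{i,k}\epsilon_{i,k}=o(\underline\gamma_k)$ for $i\le3$. For large $k$, every column of the nonnegative matrix $A_k^{(2)}$ thus sums to at least $1+t\underline\gamma_k/4$. Since $\sum_k\underline\gamma_k=\infty$, Lemma 6(b) applies. ■

In particular, steplengths $c_ik^{-\beta_i}$ with $\beta_i\in(0,1)$ can serve all games satisfying (A1) only if at least $\lceil N/2\rceil$ distinct exponents occur. We do not settle the case in which exponents coincide only in pairs.

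### B. The best power-law rate

Call a schedule a *power-law schedule* if, in addition to the standing conditions of this section,
$$\gamma_{i,k}=k^{-\beta_i+o(1)},\qquad \epsilon_{i,k}=k^{-\alpha_i+o(1)}$$
for some $\alpha_i,\beta_i\ge0$. Put $\lambda_i=\min\{1,\alpha_i+\beta_i\}$, and label the players so that $\lambda_1\le\dots\le\lambda_N$. The next lemma shows that the required separation grows with the number of faster players.

*Lemma 7:* Suppose that a power-law schedule satisfies
$$\lambda_n-\lambda_{n-2}<\sum_{i=1}^n(\lambda_i-\beta_i)$$
for some $3\le n\le N$. Then the ITR iterates on $\mathcal C_{n,t}$ are unbounded for almost every $z^1$.

*Proof:* Let $\ell_s=\lambda_{\min P_s}$. Thus $\ell_s=\lambda_s$ for $s\le n-2$, while $\ell_{n-1}=\lambda_{n-2}$ and $\ell_n=\lambda_{n-1}$. By hypothesis,
$$\zeta:=\sum_{s=1}^n(\ell_s-\beta_{\pi(s)})=\sum_{i=1}^n(\lambda_i-\beta_i)-(\lambda_n-\lambda_{n-2})>0.$$
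Choose numbers $\nu_s\ge1$, with $\nu_0=\nu_n$, such that
$$\nu_s-\nu_{s-1}=\ell_s-\beta_{\pi(s)}-\zeta/n .$$
This is possible because the right-hand sides sum to zero. Let $v^k$ have the coordinate $k^{\nu_s}$ at $P_s$ for $1\le s\le n$, and zero coordinates elsewhere. For large $k$, Lemma 6(a) gives
$$(A_k^{(2)}v^k)_{P_s}\ge k^{\nu_s}-k^{\nu_s-\ell_s+o(1)}+k^{\nu_s-\ell_s+\zeta/n+o(1)}.$$
On the other hand, $(k+1)^{\nu_s}-k^{\nu_s}=O(k^{\nu_s-1})$ and $\ell_s\le1$. Hence $A_k^{(2)}v^k\ge v^{k+1}$ entrywise for all $k\ge k_0$, where $k_0$ is sufficiently large.

Since these matrices are nonnegative, induction gives $A_k^{(2)}\cdots A_{k_0}^{(2)}v^{k_0}\ge v^{k+1}$. The right-hand side is unbounded, so Lemma 6(b) applies. ■

*Theorem 2:* Let $\rho_N^*$ be the supremum of all $\rho>0$ for which some power-law schedule gives $r(z^k)=O(k^{-\rho})$ in (2), for every $N$-player game satisfying (A1) and every initial point. The implied constant may depend on the game and the initial point. Then
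$$\frac1{4N(N+1)}\le\rho_N^*\le\frac4{N^2}.$$

*Proof:* The lower bound is Corollary 1(b). For the upper bound, fix a schedule that attains $\rho>0$. We first show that
$$\rho\le\min\{\alpha_i,1-\beta_i\}=\lambda_i-\beta_i\qquad\text{for every }i.\tag{13}$$

Consider the decoupled convex game with $K_l=[0,1]$ and $F_l(x)=-(1-x_l)^p$ for all $l$, where $p\ge2$ is an integer. It satisfies (A1). Put $u_k=1-z_i^k$. The $i$th component of the residual has magnitude $u_k^p$, so $u_k^p=O(k^{-\rho})$. For large $k$, the projection is therefore inactive and
$$u_{k+1}=u_k(1-\gamma_{i,k}u_k^{p-1})+\gamma_{i,k}\epsilon_{i,k}(1-u_k)>0.$$

If $\rho>1-\beta_i$, choose $p$ with $\beta_i+\rho(p-1)/p>1$. Then $\sum_k\gamma_{i,k}u_k^{p-1}<\infty$, so $u_k$ is eventually bounded away from zero. This is a contradiction, and hence $\rho\le1-\beta_i$.

If now $\rho>\alpha_i$, then $u_{k+1}-u_k\ge\gamma_{i,k}\epsilon_{i,k}/2$ for large $k$. These increments are not summable, because $\alpha_i+\beta_i<\rho+\beta_i\le1$. This is again a contradiction, and (13) follows.

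On a cyclic game we have $r(z)=\|F(z)\|\ge t\|z\|$, so the iterates must be bounded. Lemma 7 and (13) give
$$\lambda_n\ge\lambda_{n-2}+n\rho\qquad(3\le n\le N).$$
By (13), we also have $\lambda_i\ge\rho$ for all $i$. Since $(n-2)^2/4+n\ge n^2/4$, induction yields $\lambda_n\ge\rho n^2/4$ for all $n\le N$. As $\lambda_N\le1$, we conclude that $\rho\le4/N^2$. ■

Theorem 2 concerns the scheme (2) with power-law parameters and does not bound other algorithms. For this scheme it separates the two classes of games: the exponent $1/2$ is available in monotone games for any number of players, while on the P₀ games of (A1) the best exponent is of order $N^{-2}$.
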